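\documentclass[11pt]{amsart}

\usepackage{amssymb}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\MRCA}{\operatorname{MRCA}}
\newcommand{\tri}[1]{\langle #1\rangle}
\newcommand{\WG}{{W,\Gamma}}
\newcommand{\emp}{\varnothing}
\newcommand{\tc}{\text{:}}

\title{A classification of \textsl{STAR} methods for species tree inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Several fast methods of species tree inference encode each topological gene tree by a distance matrix and then average the matrices. We determine all encodings whose expected value under the multispecies coalescent fits the species tree, both with and without the requirement of ultrametricity. Their edge lengths come from linear functionals applied to explicit products over the nodes of a gene tree, and form a family whose dimension grows at least exponentially with the number of taxa. We characterize the generalized STAR methods within this family, and show that the internode distance is essentially its only member that can be computed from unrooted gene trees.
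\end{abstract}

\section{Introduction}

Gene trees from different loci often disagree with one another, and with the tree of the species from which they were sampled. When the cause is incomplete lineage sorting, the multispecies coalescent model \citep{RY} gives their distribution in terms of the species tree. Likelihood calculations under this model are costly, however, and large data sets are commonly analyzed through simple summaries of gene tree topologies. Since the model can produce quite unintuitive distributions, it is important to know which summaries can be trusted.

\medskip

The STAR method of \citet{LiuSTAR} uses one of the simplest. Each rooted gene tree is given edge lengths that depend only on its topology, the resulting distance matrices are averaged over loci, and a tree is built from the average. \citet{ADR13} proved that the expected matrix is ultrametric and fits the species tree exactly, so that the method is statistically consistent. Their theorem covers a family of generalized STAR methods, in which the height of a node is a non-increasing function of the number of its ancestors.

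For unrooted gene trees, \citet{LiuYu} proposed giving every edge length 1. The resulting internode distance underlies the methods NJst, USTAR and ASTRID \citep{ASTRID}. That its expected value fits the unrooted species tree was shown by \citet{Kreidl} and by \citet{ADR18}, and its variance was studied by \citet{Roch}. Other topological metrizations were introduced by \citet{Rhodes}, for use in methods that do not average distances across genes.

These results give sufficient conditions only. \citet{ADR13} left open whether their conditions are necessary, and raised the question of which other assignments of matrices to gene trees have an expected value fitting the species tree. They reported preliminary evidence that some exist for small trees. To our knowledge no description of them has been given.

\medskip

Here we answer this question for any number $n\ge4$ of taxa, assuming nothing about the matrices beyond their being symmetric with zero diagonal. To each internal edge of a gene tree we attach a \emph{hook polynomial}, a product of linear forms indexed by the nodes not on that edge. We show that the expected matrix fits every species tree precisely when each matrix is a metric on its own gene tree, with internal edge lengths that are not all zero and are obtained by applying one linear functional to the hook polynomials. For ultrametric fits there is one further, easily described, term on the edges at the root.

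The generalized STAR methods have $n-2$ parameters for internal edge lengths. The full family has $\binom{2n-4}{n-4}+\binom{2n-5}{n-4}$, and a further $(2n-5)!!$ in the ultrametric case. Even if the names of the taxa are not allowed to matter, the number of parameters grows faster than any polynomial. Among the new methods is one that gives an edge a length equal to the product of the sizes of all clades with at least two taxa, other than the two at its ends.

The proof has a probabilistic and an algebraic part. The first refines the exchangeability arguments of \citet{Kreidl} and \citet{ADR13} to reduce the problem to a finite list of linear identities among edge lengths, in which the parameters of the species tree no longer appear. The second solves those identities, by induction on the number of taxa.

Finally, we use the identities to locate the known methods in the larger family. The generalized STAR methods are exactly the ultrametric ones in which the height of a node does not depend on how its descendants are arranged. For unrooted gene trees there is no freedom at all: up to scale and pendant edge lengths, the internode distance is the only choice.

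\section{STAR Node Numberings and Other Encodings}\label{sec:enc}

Let $\X$ be a set of $n\ge4$ taxa, with one individual sampled from each. A \emph{gene tree} $T$ is a rooted binary topological tree with leaves labeled by $\X$, and $T^-$ is its unrooted version. An edge is \emph{internal} if neither end is a leaf. An internal edge $f$ of $T^-$ is either an internal edge of $T$ away from the root, or the union of two internal edges at the root. We write $e\subset f$ when $e$ is one of the edges of $T$ making up $f$.

\begin{defn}
An \emph{encoding} assigns to each gene tree $T$ a real symmetric matrix $D_T$, indexed by $\X$, with zero diagonal.
\end{defn}

As in \citet{ADR13}, a matrix \emph{weakly fits} a tree if it is the matrix of path lengths for some non-negative edge lengths, and \emph{strongly fits} it if the lengths can be taken positive. The fit is \emph{ultrametric} if these lengths can also be taken to put all leaves at the same distance from the root. A matrix weakly fitting $T$ determines the edge lengths of $T^-$, and in the ultrametric case those of $T$.

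A \emph{generalized STAR encoding} is specified by numbers $a_0\ge a_1\ge\dots\ge a_{n-2}\ge0$, not all equal. An internal node with $m$ proper ancestors is placed at height $a_m$, and $D_T(i,j)$ is twice the height of the most recent common ancestor $\MRCA(i,j)$.

\medskip

To describe other encodings we need notation for assembling trees. If $A,B,C$ are rooted trees on disjoint sets of taxa, possibly single leaves, then $AB$ joins $A$ and $B$ at a new root, and $\tri{A,B,C}$ joins all three at a new root. For a list $\Gamma=(G_1,\dots,G_d)$ of trees, possibly empty, put
$$A\Gamma=(\cdots((AG_1)G_2)\cdots)G_d.$$
A \emph{forest} on a set is a collection of rooted binary trees whose leaf sets partition it. A \emph{cherry} is a node with exactly two children, both leaves.

Contracting an internal edge $e$ of $T$ gives a tree $T/e$ with one trifurcation and all other internal nodes binary. We call such trees \emph{near-binary}. Each has the form $\tri{A,B,C}\Gamma$ and arises from exactly three pairs $(T,e)$.

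Introduce variables $t$ and $x_i$, $i\in\X$. For a set of taxa, a tree, or a node, let $x(\cdot)$ be the sum of the $x_i$ over the taxa in it or below it.

\begin{defn}
The \emph{hook polynomial} of a near-binary tree $R$ with trifurcation $u$ is
$$H_R=\prod_{v\text{ above }u}\bigl(t+x(v)\bigr)\prod_{\text{other }v}x(v),$$
where the first product is over the proper ancestors of $u$, and the second is over all remaining internal nodes except $u$.
\end{defn}

For a tree on $\X$ this is a form, that is, a homogeneous polynomial, of degree $n-3$. For instance, the three internal edges of $T_1=((((1,2),3),4),5)$, from the cherry upward, have polynomials
$$(t+x_{1234})(t+x_{12345}),\qquad x_{12}(t+x_{12345}),\qquad x_{12}x_{123},$$
where $x_{12}=x_1+x_2$, and so on. Setting $t=0$ and all $x_i=1$ gives these edges the lengths $20$, $10$ and $6$.

It is instructive to try this choice on the species tree
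$$((((1,2)\tc\infty,3)\tc0,4)\tc\infty,5),$$
which \citet{ADR13} used to show that numbering nodes by their clade sizes fails. The gene trees $T_1$, $T_2=((((1,2),4),3),5)$ and $T_3=(((1,2),(3,4)),5)$ each have probability $1/3$. On $T_3$ the edges above the two cherries get length $10$, and the remaining internal edge gets length $4$. The expected distance from the root to the MRCA is therefore $(16+6+4)/3$ for the pair $1,3$, and $(6+6+14)/3$ for the pair $3,4$. These are equal, as the edge of length $0$ requires. We will see that such agreement occurs for all species trees.

\section{Admissible encodings}\label{sec:main}

A species tree $\sigma=(\psi,\lambda)$ consists of a rooted topological tree $\psi$ on $\X$, not necessarily binary, and internal edge lengths $\lambda$ in coalescent units. Unless stated otherwise these lengths lie in $(0,\infty)$. Under the multispecies coalescent, one lineage starts at each leaf and moves toward the root, and each pair of lineages in the same population coalesces at rate 1. The population above the root has infinite length. We write $\EE_\sigma$ for expectation under this model, and refer to \citet{ADR11} for details.

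\begin{defn}
An encoding is \emph{admissible} if $\EE_\sigma(D_T)$ strongly fits $\psi$ for every binary species tree $\sigma=(\psi,\lambda)$. It is \emph{ultrametrically admissible} if these fits are all ultrametric.
\end{defn}

In this language, the main theorem of \citet{ADR13} says that generalized STAR encodings are ultrametrically admissible, with the fit holding for non-binary $\psi$ as well.

A \emph{weighting} is a real function $\beta$ on the near-binary trees on $\X$. It gives an internal edge $e$ of $T$ the length $\beta(T/e)$, and an internal edge $f$ of $T^-$ the length $\sum_{e\subset f}\beta(T/e)$. These lengths may be negative. A weighting $\alpha$ is \emph{alternating} if it gives length $0$ to every internal edge of every $T^-$. Equivalently, $\alpha(R)=0$ unless the trifurcation of $R$ is its root, and
\begin{equation}\label{eq:alt}
\alpha\tri{AB,C,E}+\alpha\tri{A,B,CE}=0
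\end{equation}
for every forest $\{A,B,C,E\}$ on $\X$. A near-binary tree with its trifurcation at the root is the same thing as an unrooted binary tree with a chosen internal node, and \eqref{eq:alt} says that $\alpha$ changes sign between adjacent nodes. An alternating weighting thus has one free parameter for each of the $(2n-5)!!$ unrooted binary trees.

We can now state the classification. In it, $L$ denotes a linear functional on the forms of degree $n-3$ in $t$ and the $x_i$.

\begin{thm}\label{thm:main}
Let $\{D_T\}$ be an encoding of the gene trees on $n\ge4$ taxa.
\begin{enumerate}
\item[(i)] The encoding is admissible if and only if every $D_T$ weakly fits $T$, some internal edge of some $T^-$ has positive length, and there is an $L$ such that each internal edge $f$ of each $T^-$ has length
$$\sum_{e\subset f}L(H_{T/e}).$$
\item[(ii)] The encoding is ultrametrically admissible if and only if every $D_T$ weakly fits $T$ ultrametrically, some internal edge of some $T$ has positive length, and there are an $L$ and an alternating $\alpha$ such that each internal edge $e$ of each $T$ has length
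$$L(H_{T/e})+\alpha(T/e).$$
\end{enumerate}
In both cases the strong fit of $\EE_\sigma(D_T)$ to $\psi$, ultrametric in case (ii), also holds for all non-binary species trees.
\end{thm}

The link between the coalescent and the hook polynomials is a family of linear identities. Let $W=(W_1,\dots,W_r)$ and $\Gamma$ be lists of binary trees. For $I\subseteq\{1,\dots,r\}$, with complement $I^c$, let $W_I$ be the sublist indexed by $I$, and put
$$T_I(P,Q)=\bigl((PW_I)(QW_{I^c})\bigr)\Gamma .$$
This is the tree formed when each $W_j$ in turn joins the lineage of $P$ or that of $Q$, these two lineages meet, and the trees of $\Gamma$ join afterwards. Given a weighting, define
$$\ell_\WG(A,B;C)=\sum_I\left(\begin{array}{c}\text{length of the path in $T_I(AB,C)$ from}\\ \text{the root of $AB$ to the MRCA of $A$ and $C$}\end{array}\right).$$
In this and similar expressions, the arguments and the members of $W$ and $\Gamma$ together form a forest on $\X$.

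\begin{defn}
A weighting is \emph{balanced} if every $\ell_\WG(A,B;C)$ is symmetric in $A,B,C$. We then write it as $\ell_\WG(A,B,C)$.
\end{defn}

The theorem follows from three propositions. The first is proved in Section~\ref{sec:alg}, and the others in Section~\ref{sec:coal}.

\begin{prop}\label{prop:class}
A weighting $\beta$ is balanced if and only if $\beta(R)=L(H_R)+\alpha(R)$ for some $L$ and some alternating $\alpha$.
\end{prop}

\begin{prop}\label{prop:nec}
If an encoding is admissible, then every $D_T$ weakly fits $T$, and a balanced weighting gives the lengths of the internal edges of all $T^-$. If it is ultrametrically admissible, then these fits are ultrametric, and a balanced weighting gives the lengths of the internal edges of all $T$.
\end{prop}

\begin{prop}\label{prop:suf}
Suppose every $D_T$ weakly fits $T$, and the lengths of the internal edges of the trees $T^-$ are given by a balanced weighting $\beta$ and are not all zero. Then $\EE_\sigma(D_T)$ strongly fits $\psi$ for every $\sigma$, binary or not. If every $D_T$ weakly fits $T$ ultrametrically, with the internal edge lengths of $T$ given by $\beta$, then this strong fit is ultrametric.
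\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For an admissible encoding, Propositions~\ref{prop:nec} and~\ref{prop:class} give the stated form of the edge lengths. If all internal edges of all $T^-$ had length zero, then every $D_T$, and hence $\EE_\sigma(D_T)$, would weakly fit the star tree. It could not then strongly fit a binary tree. This proves necessity in (i) and (ii).

Sufficiency and the last claim follow from Propositions~\ref{prop:class} and~\ref{prop:suf}. In case (ii) we must also check that some internal edge of some $T^-$ has positive length. If not, the weighting is alternating and non-negative. Since $n\ge4$, every tree with its trifurcation at the root has the form $\tri{AB,C,E}$, so \eqref{eq:alt} forces the weighting to vanish, contrary to hypothesis.
\end{proof}

\begin{cor}
Consider an encoding as in Theorem~\ref{thm:main}(i), and a distance method that returns $\psi^-$ on a neighborhood of every matrix strongly fitting a binary tree $\psi$. Applying the method to the average of $D_T$ over independent gene trees gives a statistically consistent estimate of the unrooted topology of a binary species tree. The same holds for the rooted topology, with an encoding as in (ii) and a method that returns $\psi$ near every matrix strongly fitting it ultrametrically.
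\end{cor}

\begin{proof}
By the law of large numbers, the average lies in any given neighborhood of $\EE_\sigma(D_T)$ with probability tending to 1.
\end{proof}

Neighbor Joining is such a method in the unrooted case \citep{Atteson}, as is UPGMA in the rooted one.

\medskip

We next count parameters, leaving aside pendant edge lengths. Call a system of edge lengths \emph{label-invariant} if it is unchanged by permutations of the taxa. Let $\mathrm p(m)$ be the number of partitions of the integer $m$, and $u_n$ the number of unlabeled unrooted binary trees with $n$ leaves that have no automorphism reversing an edge.

\begin{cor}\label{cor:dim}
The systems of internal edge lengths on the trees $T^-$ that arise from admissible encodings are the non-zero points of a polyhedral cone of dimension
$$\binom{2n-4}{n-4}+\binom{2n-5}{n-4}.$$
The label-invariant systems form a subcone of dimension $\mathrm p(n-4)+\sum_{m=0}^{n-4}\mathrm p(m)$. For internal edge lengths on the trees $T$ and ultrametrically admissible encodings, these two dimensions are larger by $(2n-5)!!$ and $u_n$, respectively.
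\end{cor}

\begin{proof}
Any non-negative internal edge lengths can be completed to an encoding, ultrametric if desired, by choosing pendant lengths. The constant weighting $1$ is balanced, positive and label-invariant. Each cone therefore has the dimension of the linear space of balanced length systems containing it.

Lemma~\ref{lem:J}(a) below shows that the polynomials $\sum_{e\subset f}H_{T/e}$ span the direct sum of two spaces. These are, compatibly with permutations of the taxa, copies of the forms of degree $n-4$ in $t$ and the $x_i$, and of the forms of degree $n-4$ in the $x_i$ alone. The length systems on the $T^-$ make up the dual space. Counting monomials, and orbits of monomials, gives the first two dimensions.

The map from balanced weightings to length systems on the $T^-$ has the alternating weightings as its kernel. An invariant alternating weighting has one free parameter for each unlabeled tree whose automorphisms all preserve the two-coloring of its internal nodes. An automorphism of a tree fixes a node or reverses an edge, so there are $u_n$ of these.
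\end{proof}

The first few dimensions are as follows.
$$
\begin{array}{l|rrrrr}
n&4&5&6&7&8\\ \hline
\text{generalized STAR}&2&3&4&5&6\\
\text{label-invariant, lengths on }T^-&2&3&6&10&17\\
\text{label-invariant, ultrametric}&2&4&7&12&19\\
\text{all, lengths on }T^-&2&11&49&204&825\\
\text{all, ultrametric}&5&26&154&1149&11220
\end{array}
$$

\begin{ex}\label{ex:eval}
Let $L$ be evaluation at a point with $t\ge0$ and all $x_i>0$, and take $\alpha=0$. All internal edge lengths are positive, so extending the pendant edges to a common height gives an ultrametrically admissible encoding. The choice $t=0$, $x_i=1$ is the one tried in Section~\ref{sec:enc}.
\end{ex}

\begin{ex}
To recover the theorem of \citet{ADR13}, let $L$ take the value $c_p$ on $t^p$ times any squarefree monomial in the $x_i$, and $0$ on all other monomials. Expand $H_R$ by choosing one term from each factor, working upward from the leaves and never repeating an $x_i$. At a binary node that is not above the trifurcation, two of the $x_i$ are available. At a node above it the number is four, plus the number of times $t$ has been chosen. The number of resulting terms containing $t^p$ thus depends only on $p$ and the number $d$ of proper ancestors of the trifurcation. It is zero for $p>d$ and positive for $p=d$. Suitable $c_p$ therefore make $L(H_R)$ any prescribed function of $d$, which gives all generalized STAR encodings.
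\end{ex}

\section{Balanced weightings and hook polynomials}\label{sec:alg}

This section is purely algebraic. For a weighting $\beta$, define
\begin{align*}
y_\WG(A,B,C;E)&=\sum_I\beta\bigl(T_I(\tri{A,B,C},E)\bigr),\\
\kappa_\WG(A,B;C,E)&=\ell_\WG(A,B;CE)+\ell_\WG(C,E;AB).
\end{align*}
The second is the sum over $I$ of the length of the path joining the roots of $AB$ and $CE$ in $T_I(AB,CE)$.

Write $(E,W)$ for the list $W$ preceded by $E$. Separating the terms in which $E$ joins $AB$ from those in which it joins $C$ gives
\begin{equation}\label{eq:rec}
\begin{split}
\ell_{(E,W),\Gamma}(A,B;C)={}&\ell_\WG(AB,E;C)+y_\WG(A,B,E;C)\\
&+\ell_\WG(A,B;CE),
\end{split}
\end{equation}
where the $y$ term accounts for the edge just above $AB$ in the first case. Also, $\ell_{\emp,\Gamma}(A,B;C)=\beta(\tri{A,B,C}\Gamma)$ is always symmetric.

\begin{lem}\label{lem:four}
A weighting is balanced if and only if
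\begin{equation}\label{eq:Q}
\kappa_\WG(A,B;C,E)+y_\WG(A,B,E;C)
\end{equation}
is always symmetric in $A,B,C$. For a balanced weighting:
\begin{enumerate}
\item[(a)] each of $y_\WG$ and $\kappa_\WG$ is symmetric in all four arguments;
\item[(b)] unless $W$ and $\Gamma$ are both empty, $\ell_\WG(A,B,C)$ is a sum of lengths of internal edges of unrooted gene trees, each of which separates $A$ and $B$ from $C$.
\end{enumerate}
\end{lem}

\begin{proof}
If $\ell_\WG$ is symmetric, then \eqref{eq:rec} shows that $\ell_{(E,W),\Gamma}(A,B;C)$ equals \eqref{eq:Q}. The equivalence follows by induction on the length of $W$. Part (b) follows as well, since it is clear for $W=\emp$ and both terms of \eqref{eq:Q} are sums of the required kind.

For (a), the symmetry of \eqref{eq:Q} in $B$ and $C$ reads
$$\kappa(A,B;C,E)-\kappa(A,C;B,E)=y(A,C,E;B)-y(A,B,E;C).$$
Exchanging $A$ with $E$, and $B$ with $C$, fixes the left side and negates the right. Both sides are therefore zero.
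\end{proof}

An alternating weighting has $y=\kappa=0$. It is thus balanced, with $\ell_\WG=0$ unless both lists are empty.

We now treat $R\mapsto H_R$ as a weighting with polynomial values. For a binary tree or a forest $A$, let $\pi(A)$ be the product of $x(v)$ over its internal nodes. Define polynomials in $t$, the $x_i$, and a further variable $s$ by
\begin{align*}
F_{\emp,\Gamma}(s)&=\prod_{j=1}^d\pi(G_j)\bigl(t+s+x(G_1)+\dots+x(G_j)\bigr),\\
Y_{\emp,\Gamma}(s)&=(t+s)F_{\emp,\Gamma}(s),
\end{align*}
and recursively, with $s'=s+x(E)$,
\begin{align}
Y_{(E,W),\Gamma}(s)&=\pi(E)\bigl(t+s+2x(E)\bigr)Y_\WG(s'),\label{eq:Y}\\
F_{(E,W),\Gamma}(s)&=\pi(E)\bigl(s'F_\WG(s')+Y_\WG(s')\bigr).\label{eq:F}
\end{align}

\begin{lem}\label{lem:hook}
The weighting $H$ is balanced, with
$$\ell_\WG(A,B;C)=\pi(A)\pi(B)\pi(C)\,F_\WG\bigl(x(A)+x(B)+x(C)\bigr).$$
\end{lem}

\begin{proof}
We first claim that for any near-binary tree $R$ and binary tree $Q$,
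$$\sum_IH_{T_I(R,Q)}=H_R\,\pi(Q)\,Y_\WG\bigl(x(R)+x(Q)\bigr).$$
For $W=\emp$ this is the definition of $H$. Joining $E$ to $R$ multiplies $H_R$ by $\pi(E)(t+x(R)+x(E))$, while joining it to $Q$ multiplies $\pi(Q)$ by $\pi(E)(x(Q)+x(E))$. Adding these gives the factor in \eqref{eq:Y}, and the claim follows by induction on the length of $W$.

The formula for $\ell$ is also immediate when $W=\emp$. Assuming it for $W$, and putting $s'=x(A)+x(B)+x(C)+x(E)$, the right side of \eqref{eq:rec} is $\pi(A)\pi(B)\pi(C)\pi(E)$ times
$$\bigl(x(A)+x(B)\bigr)F_\WG(s')+Y_\WG(s')+\bigl(x(C)+x(E)\bigr)F_\WG(s').$$
This agrees with \eqref{eq:F}.
\end{proof}

We have now proved the `if' part of Proposition~\ref{prop:class}. The converse rests on two facts about polynomials.

For a set $Z$ of taxa, let $P_m(Z)$ be the space of forms of degree $m$ in the $x_i$, $i\in Z$. For $S\subseteq Z$, let $Z/S$ be obtained by replacing $S$ with a single taxon whose variable is $x(S)$, so that $P_m(Z/S)\subseteq P_m(Z)$. We abbreviate $\{a,b\}$ to $ab$ and $x_a+x_b$ to $x_{ab}$, and similarly for larger sets. Trees on $Z$ with the cherry $ab$ correspond to trees on $Z/ab$, and passing from the latter to the former multiplies each of $\pi$, $H$ and $F$ by $x_{ab}$.

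\begin{lem}\label{lem:span}
If $1\le m\le|Z|-2$, then $P_m(Z)=\sum_{ab}x_{ab}P_{m-1}(Z/ab)$. Consequently, for $0\le m\le|Z|-2$, the polynomials $\pi$ of the forests on $Z$ with $|Z|-m$ trees span $P_m(Z)$.
\end{lem}

\begin{proof}
Use induction on $m$. A monomial that is not a power of one variable is $x_i^jg$, with $1\le j<m$ and $g\in P_{m-j}(Z\setminus i)$, and so lies in the sum by induction. Expanding $x_{ab}^m$ then shows that $x_a^m+x_b^m$ lies in the sum for all $a\ne b$. As $|Z|\ge3$, so does each $x_a^m$. The second claim follows by another induction on $m$, using the forests with cherry $ab$.
\end{proof}

\begin{rmk}
The polynomial $\pi(A)$ records the result of multiplying along $A$ with the operation $(u,v)\mapsto(uv)'$ in a commutative differential algebra. This symmetrized Novikov product was studied by \citet{Dzh}. For forests with two trees, Lemma~\ref{lem:span} is a multilinear form of the description by \citet{DI} of the elements that this product generates.
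\end{rmk}

The second fact describes all linear relations among the summands in Lemma~\ref{lem:span}, when there is at least one more variable.

\begin{lem}\label{lem:glue}
Let $1\le m\le|Z|-3$. Suppose that for each pair $ab\subseteq Z$ we have a linear functional $L_{ab}$ on $P_{m-1}(Z/ab)$, and that for all distinct $a,b,c,d$,
\begin{align}
L_{ab}(x_{cd}g)&=L_{cd}(x_{ab}g),&&g\in P_{m-2}(Z/ab/cd),\label{eq:G1}\\
L_{ab}(g)+L_{cd}(g)&=L_{ac}(g)+L_{bd}(g),&&g\in P_{m-1}(Z/abcd),\label{eq:G2}
\end{align}
the first condition being vacuous for $m=1$. Then there is a linear functional $L$ on $P_m(Z)$ such that $L(x_{ab}g)=L_{ab}(g)$ for all $ab$ and all $g\in P_{m-1}(Z/ab)$.
\end{lem}

\begin{proof}
We use induction on $m$. When $m=1$, only the last paragraph of the proof is needed.

For $i\in Z$ and $1\le j<m$, the functionals $g\mapsto L_{ab}(x_i^jg)$, $a,b\ne i$, satisfy the hypotheses for the set $Z\setminus i$ and degree $m-j$. Applying the induction hypothesis for each $j$ gives a functional $L^i$, defined on the monomials of degree $m$ divisible by $x_i$ other than $x_i^m$, with
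\begin{equation}\label{eq:Li}
L^i(x_{ab}g)=L_{ab}(g)
\end{equation}
whenever $a,b\ne i$ and $g\in P_{m-1}(Z/ab)$ is divisible by $x_i$.

We claim that $L^i$ and $L^k$ agree on monomials divisible by $x_ix_k$. If a third variable occurs, write the monomial as $x_i^jx_k^{j'}h$, where $h$ involves neither $x_i$ nor $x_k$ and has degree between $1$ and $m-2\le|Z|-5$. By Lemma~\ref{lem:span}, $h$ is a sum of terms $x_{ab}g$ with $a,b\notin\{i,k\}$, and \eqref{eq:Li} gives the agreement.

For monomials in two variables, fix $j,j'\ge1$ with $j+j'=m$, and put
$$\varepsilon(a,c)=L^a(x_a^jx_c^{j'})-L^c(x_a^jx_c^{j'}).$$
By \eqref{eq:Li}, the number $L_{cd}(x_{ab}^jx_{cd}^{j'-1})$ is found by expanding $x_{ab}^jx_{cd}^{j'}$ and evaluating each monomial with $L^a$ or $L^b$. Similarly, $L_{ab}(x_{ab}^{j-1}x_{cd}^{j'})$ is found using $L^c$ or $L^d$. These two numbers are equal by \eqref{eq:G1}, and monomials in three or more variables contribute equally to both. Hence
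$$\varepsilon(a,c)+\varepsilon(a,d)+\varepsilon(b,c)+\varepsilon(b,d)=0 .$$
Now a function on at least three points vanishes if the sum of its values at any two is zero. Since $|Z|\ge m+3\ge5$, this applies to $a\mapsto\varepsilon(a,c)+\varepsilon(a,d)$, and then to $c\mapsto\varepsilon(a,c)$. Thus $\varepsilon=0$, proving the claim.

Define $L$ by the $L^i$ on all monomials other than the $x_i^m$, and for the moment put $L(x_i^m)=0$. By \eqref{eq:Li}, the functional $g\mapsto L_{ab}(g)-L(x_{ab}g)$ vanishes on every monomial in the variables of $Z/ab$ except possibly $x_{ab}^{m-1}$. Call its value there $\gamma_{ab}$. These functionals also satisfy \eqref{eq:G2}, because $x_{ab}+x_{cd}=x_{ac}+x_{bd}$. Taking $g=x_{abcd}^{m-1}$ gives $\gamma_{ab}+\gamma_{cd}=\gamma_{ac}+\gamma_{bd}$. It follows that $\gamma_a=(\gamma_{ab}+\gamma_{ac}-\gamma_{bc})/2$ does not depend on $b$ and $c$, and that $\gamma_{ab}=\gamma_a+\gamma_b$. Redefining $L(x_a^m)=\gamma_a$ completes the construction.
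\end{proof}

Put $\Delta=x(\X)$ and $\tau=t+\Delta$. We may use $\tau$ in place of $t$ as a coordinate. When $Z$ is $\X$ or is obtained from it by merging taxa, let
\begin{equation}\label{eq:J}
J_q(Z)=\Delta P_{q-1}(Z)\oplus\bigoplus_{p=1}^q\tau^pP_{q-p}(Z).
\end{equation}
This is the part of degree $q$ of the ideal generated by $\tau$ and $\Delta$. Write $H_{T,f}=\sum_{e\subset f}H_{T/e}$.

Call a near-binary tree \emph{deep} if its trifurcation is not the root. A near-binary tree on $\X$ with no cherry has the form $\tri{a,b,c}\Gamma$ with $a,b,c$ and all members of $\Gamma$ single leaves, and we call it a \emph{broom}.

\begin{lem}\label{lem:J}
\begin{enumerate}
\item[(a)] The polynomials $H_{T,f}$ span $J_{n-3}(\X)$.
\item[(b)] Let $\emp\ne S\subsetneq\X$, $Z=\X\setminus S$, and $q=|Z|$. As $(W,\Gamma)$ ranges over the pairs of lists that together form a forest on $Z$, the polynomials $F_\WG(x(S))$ span $J_q(\X/S)$.
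\end{enumerate}
\end{lem}

\begin{proof}
(a) If $f$ contains the root of $T=(AB)(CE)$, then
$$H_{T,f}=\Delta\,\pi(A)\pi(B)\pi(C)\pi(E).$$
By Lemma~\ref{lem:span} these span $\Delta P_{n-4}(\X)$. The other $H_{T,f}$ are the $H_R$ with $R$ deep, and are divisible by $\tau$. We show by induction on $n$ that they span all multiples of $\tau$ of degree $n-3$. For $n=4$ each equals $\tau$. For larger $n$, the deep trees with cherry $ab$ give $x_{ab}\tau^pP_{n-4-p}(\X/ab)$ for $1\le p\le n-4$. By Lemma~\ref{lem:span} we obtain $\tau^pP_{n-3-p}(\X)$ for these $p$. Modulo those spaces, the polynomial of a broom is $\tau^{n-3}$.

(b) Write $s=x(S)$, and use $\tau$, $s$ and the $x_i$, $i\in Z$, as coordinates. Each $F_\WG(s)$ has degree $q$. The recursions show that $\tau$ divides every term involving $Y$, and that it divides $F_\WG(s)$ when $\Gamma\ne\emp$.

If $\Gamma=\emp$, then modulo $\tau$ the polynomial $F_{W,\emp}(s)$ is $\pi(*W)$, where $*$ is a leaf with variable $s$. Every binary tree on $Z\cup\{*\}$ has the form $*W$, and its polynomial is $\Delta$ times that of the forest left by deleting its root. By Lemma~\ref{lem:span} these span $\Delta P_{q-1}(\X/S)$.

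It remains to show that the $F_\WG(s)$ with $\Gamma\neq\emp$ span all $\tau^ps^{p'}g$, where $p\ge1$, $g\in P_m(Z)$ and $p+p'+m=q$. We use induction on $q$.

The polynomial $F_{\emp,\Gamma}(s)$ is $\pi(*\Gamma)$, where now $*$ has variable $t+s=\tau-x(Z)$. As before, these span $\tau$ times the forms of degree $q-1$ in $\tau$ and the $x_i$, $i\in Z$. This covers $m=q-1$, and in particular the case $q=1$. For $1\le m\le q-2$, use the lists containing a cherry, the induction hypothesis and Lemma~\ref{lem:span}.

Finally, for $m=0$ we may work modulo the $x_i$, $i\in Z$. Take lists of single leaves, with $W$ of length $r\le q-1$. Induction on $r$ in \eqref{eq:Y} and \eqref{eq:F} gives
$$F_\WG(s)\equiv\tau^q+\tau^{q-1}s+\dots+\tau^{q-r}s^r,$$
and successive differences give the remaining monomials.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:class}]
Let $\beta$ be balanced. It suffices to find a functional $L$ on $J_{n-3}(\X)$ such that $\beta$ gives each internal edge $f$ of each $T^-$ the length $L(H_{T,f})$. For then, extending $L$ arbitrarily to all forms of degree $n-3$, the weighting $\beta-L\circ H$ is alternating. By Lemma~\ref{lem:J}(a) there is at most one such $L$. We prove existence by induction on $n$.

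If $n=4$, Lemma~\ref{lem:four}(a) shows that $y_{\emp,\emp}$ and $\kappa_{\emp,\emp}$ are constant. Take these constants as $L(\tau)$ and $L(\Delta)$.

Let $n\ge5$. The restriction of $\beta$ to trees with cherry $ab$ is a balanced weighting on $\X/ab$, so it is represented by a functional $L_{ab}$ on $J_{n-4}(\X/ab)$. If $n\ge6$ and $a,b,c,d$ are distinct, then $g\mapsto L_{ab}(x_{cd}g)$ and $g\mapsto L_{cd}(x_{ab}g)$ both represent the restriction to trees having both cherries. By uniqueness, \eqref{eq:G1} holds for all $g\in J_{n-5}(\X/ab/cd)$.

Next let $W$ and $\Gamma$ form a forest on the non-empty set $\X\setminus\{a,b,c,d\}$, and put $g=F_\WG(x_{abcd})$. On $\X/ab$ the restriction of $\beta$ differs from $L_{ab}\circ H$ by an alternating weighting, which contributes nothing to $\ell_\WG$. So Lemma~\ref{lem:hook} gives $\ell_\WG(c,d;ab)=L_{ab}(g)$, and therefore
$$\kappa_\WG(a,b;c,d)=L_{ab}(g)+L_{cd}(g).$$
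The left side is symmetric in $a,b,c,d$ by Lemma~\ref{lem:four}(a). By Lemma~\ref{lem:J}(b), equation \eqref{eq:G2} then holds for all $g\in J_{n-4}(\X/abcd)$.

Apart from the line spanned by $\tau^{n-3}$, each summand of $J_{n-3}(\X)$ in \eqref{eq:J} is $\theta P_m(\X)$, with $\theta$ equal to $\Delta$ or a power of $\tau$, and $1\le m\le n-4$. For each of them, apply Lemma~\ref{lem:glue} to the functionals $g\mapsto L_{ab}(\theta g)$. Provisionally setting $L(\tau^{n-3})=0$, we obtain a functional $L$ on $J_{n-3}(\X)$ with $L(x_{ab}g)=L_{ab}(g)$ for all $g\in J_{n-4}(\X/ab)$.

Extend $L$ arbitrarily, and consider the balanced weighting $\beta'=\beta-L\circ H$. It vanishes on every deep tree with a cherry. It also gives length $0$ to the unrooted edge containing the root of $(AB)(CE)$, since for $n\ge5$ one of $A,B,C,E$ contains a cherry. Only the brooms remain.

If all the trees involved are single leaves, every term of $y_\WG(a,b,c;d)$ but one comes from a deep tree with a cherry. The exception is the broom $\tri{a,b,c}(W,d,\Gamma)$. By Lemma~\ref{lem:four}(a), the value of $\beta'$ on a broom is thus unchanged when a leaf at the trifurcation is exchanged with any other leaf. These exchanges generate all permutations, so $\beta'$ is constant on brooms. Redefine $L(\tau^{n-3})$ to be this constant. In the decomposition \eqref{eq:J}, the coefficient of $\tau^{n-3}$ in $H_{T,f}$ is $1$ for a broom and $0$ otherwise, so $L$ now gives all the required lengths.
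\end{proof}

One more consequence will be needed to obtain strong, rather than weak, fits.

\begin{lem}\label{lem:pos}
Suppose a balanced weighting gives the internal edges of the trees $T^-$ non-negative lengths, not all zero. Then for any distinct taxa $i,j,k$ there are lists with $\ell_\WG(i,j,k)>0$.
\end{lem}

\begin{proof}
Write the weighting as $L\circ H+\alpha$. Since $n\ge4$, Lemmas~\ref{lem:four}(b) and~\ref{lem:hook} show that $\ell_\WG(i,j,k)=L(F_\WG(x_{ijk}))\ge0$. Suppose these numbers are all zero. By Lemma~\ref{lem:J}(b), $L$ vanishes on $J_{n-3}(\X/ijk)$, and so on $\tau^p\Delta^{n-3-p}$ for $0\le p\le n-3$.

Build a near-binary tree from $n$ single leaves by joining $n-3-p$ pairs in succession, then a triple, and then $p$ more pairs. When $m$ trees are present, each belongs to $m-1$ pairs. The factor of the new node, summed over all choices of the next pair, is thus $(m-1)\Delta$ before the triple is joined and $(m-1)\tau$ afterwards. Hence the sum of $H_R$ over all such sequences is a positive multiple of $\tau^p\Delta^{n-3-p}$.

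For $p\ge1$ only deep trees occur, and every deep tree occurs for some $p\ge1$. Since the weighting is non-negative on them, it vanishes on all of them. Similarly, summing $\Delta\pi(A)\pi(B)\pi(C)\pi(E)$ over all sequences of $n-4$ joins of pairs, ending in a forest $\{A,B,C,E\}$, gives a positive multiple of $\Delta^{n-3}$. So every internal edge of $T^-$ containing the root has length zero as well, a contradiction.
\end{proof}

\section{Balanced weightings and the coalescent}\label{sec:coal}

To prove necessity, we isolate the trees $T_I$ by taking linear combinations of gene tree distributions.

\begin{proof}[Proof of Proposition \ref{prop:nec}]
Gene tree probabilities are polynomials in the $\exp(-\lambda_i)$ \citep{ADR11}, and the matrices that weakly fit $\psi$, or do so ultrametrically, form a closed set. Weak fits therefore persist when edge lengths are allowed to be $0$ or $\infty$. Taking all lengths infinite shows that $D_\psi$ weakly fits $\psi$, ultrametrically in the second case.

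Let $q_T(ab|cd)$ be the total length of the edges of $T^-$ that separate $a,b$ from $c,d$. Put
\begin{align*}
\phi(T)&=q_T(ab|cd)-q_T(ac|bd)\\
&=\tfrac12\bigl(D_T(a,c)+D_T(b,d)-D_T(a,b)-D_T(c,d)\bigr).
\end{align*}
Fix a forest $\{A,B,C,E_1,\dots,E_m\}$ on $\X$ with $m\ge1$, and taxa $a,b,c,d$ in $A,B,C,E_1$, respectively. Consider the species tree $\tri{A,B,C}(E_1,\dots,E_m)$. Give the edges on the path from the trifurcation to the root finite lengths $\lambda_1,\dots,\lambda_m$, in that order, and give all other internal edges infinite length. The gene tree distribution is unchanged if the trifurcation is resolved as $(BC)A$ by an edge of length $0$. The resolved tree displays $bc|ad$, so the four-point condition gives $\EE_\sigma(\phi)=0$.

We now write this distribution as a formal linear combination of trees, to which $\phi$ extends linearly. Let $K$ send a forest to the sum of all forests obtained by joining two of its trees, which is $0$ if it has only one. Let $N_E$ add $E$ to a forest as a new tree. On forests with $p$ trees, running the coalescent for time $\lambda$ acts as $\sum_{h=0}^{p-1}\xi_{p,h}(\lambda)K^h$, where $\xi_{p,h}(\lambda)$ is the probability that one specified sequence of $h$ coalescences occurs, and no others. The lowest term of the power series of $\xi_{p,h}$ is $\lambda^h/h!$.

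The gene tree distribution is thus a linear combination of the non-zero expressions
\begin{equation}\label{eq:word}
K^{h_{m+1}}N_{E_m}K^{h_m}\cdots N_{E_1}K^{h_1}\{A,B,C\},\qquad h_1+\dots+h_{m+1}=m+2.
\end{equation}
The coefficient of each is a power series whose lowest term is a positive multiple of $\lambda_1^{h_1}\cdots\lambda_m^{h_m}$. These coefficients are linearly independent functions of $\lambda$, so $\phi$ vanishes on every expression \eqref{eq:word}.

The operator $M_E=KN_E-N_EK$ sends a forest to the sum of those obtained by joining $E$ to one of its trees. Split the list $(E_1,\dots,E_m)$ into $W=(E_1,\dots,E_r)$ and $\Gamma=(E_{r+1},\dots,E_m)$. Then
\begin{multline*}
M_{E_m}\cdots M_{E_{r+1}}\,K\,M_{E_r}\cdots M_{E_1}\,K\{A,B,C\}\\
=\sum_I\bigl(T_I(AB,C)+T_I(AC,B)+T_I(BC,A)\bigr)
\end{multline*}
is a linear combination of the expressions \eqref{eq:word}. The three kinds of tree on the right display $ab|cd$, $ac|bd$ and $bc|ad$, respectively. Applying $\phi$ therefore gives
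\begin{equation}\label{eq:q}
\sum_Iq_{T_I(AB,C)}(ab|cd)=\sum_Iq_{T_I(AC,B)}(ac|bd).
\end{equation}

When $W=\emp$, this says that the edge above $AB$ in $((AB)C)\Gamma$ has the same length as the edge above $AC$ in $((AC)B)\Gamma$. So the length of an internal edge $e$ away from the root depends only on $T/e$, which defines $\beta$ on deep trees.

The other near-binary trees are the pairs $(U,v)$, with $U$ an unrooted binary tree and $v$ an internal node. For each internal edge $uv$ of $U$, we require $\beta(U,u)+\beta(U,v)$ to be the length of $uv$ in the gene tree obtained by rooting $U$ on that edge. The internal edges of $U$ form a tree, so these equations have a solution. Any solution gives a weighting that yields the correct lengths on all $T^-$.

Now take $W=(E,W')$ in \eqref{eq:q}, so that $d$ lies in $E$. If $E$ joins $AB$, the only edge separating $a,b$ from $c,d$ is the one above $AB$. If $E$ joins $C$, the separating edges form the path between the roots of $AB$ and $CE$. The left side of \eqref{eq:q} is therefore
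$$y_{W',\Gamma}(A,B,E;C)+\kappa_{W',\Gamma}(A,B;C,E).$$
This is symmetric in $A$ and $B$, and by \eqref{eq:q} also in $B$ and $C$. By Lemma~\ref{lem:four}, $\beta$ is balanced.

In the ultrametric case, consider also the species tree $\tri{A,B,C}$ with all internal edges infinite. Its three resolutions show that $D_T(a,b)$, $D_T(a,c)$ and $D_T(b,c)$ have the same expected value. The gene trees $(AB)C$, $(AC)B$ and $(BC)A$ are equally likely. So $\frac32\EE_\sigma(D_T(a,b))$ is the sum of their three heights, minus the length of the edge above $AB$ in $(AB)C$, and similarly for the other pairs. Thus the length of an internal edge $e$ at the root also depends only on $T/e$, and we may take these actual lengths as the solution above.
\end{proof}

For sufficiency we follow \citet{ADR13} in separating the outcomes in which three lineages reach a common population uncoalesced. In their setting these outcomes cancel by exchangeability alone. Here the balance identities are needed as well.

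\begin{proof}[Proof of Proposition \ref{prop:suf}]
Let $\delta_T(i,j)$ be the $\beta$-length of the path from the root of $T$ to $\MRCA(i,j)$. We can give the pendant edges of $T$ real lengths so that the path lengths are those of $D_T$. Then
\begin{equation}\label{eq:depth}
D_T(i,j)=z_T(i)+z_T(j)-2\delta_T(i,j),\qquad i\ne j,
\end{equation}
where $z_T(i)$ is the distance from the root to $i$. In the ultrametric case $z_T(i)$ does not depend on $i$.

Let $\rho_T(ij|k)$ be the $\beta$-length of the path from $\MRCA(i,j)$ to $\MRCA(i,j,k)$, which is $0$ unless $T$ displays $ij|k$. Then
$$\delta_T(i,j)-\delta_T(i,k)=\rho_T(ij|k)-\rho_T(ik|j).$$
We denote expected values by bars.

Fix distinct $i,j,k$, and let $w$ be their MRCA on $\psi$. Run the coalescent first in all populations not on the path upward from $w$, and then along that path. Suppose that at some stopping time two lineages on the path carry subtrees $P$ and $Q$. The gene tree will be $T_I(P,Q)$, where $W$ lists in order the subtrees that join either lineage before the two meet, and $\Gamma$ lists those that join later. Any other lineage joins the two at equal rates, and which one it joins has no effect on later rates. So, given the past and $(W,\Gamma)$, the set $I$ is uniformly distributed.

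Let $\mathcal E$ be the event that two of the lineages of $i,j,k$ coalesce below $w$. On its complement, stop at the first coalescence among these three lineages, and let $A,B,C$ be the subtrees they carry just before it. Given everything else that has happened, each of the three pairs is equally likely to be the one coalescing. The law of $(W,\Gamma)$ for the two remaining lineages does not depend on the pair. Hence, with $|W|$ the length of $W$,
$$\EE_\sigma\bigl(\rho_T(ij|k);\mathcal E^c\bigr)=\tfrac13\,\EE_\sigma\bigl(2^{-|W|}\ell_\WG(A,B;C);\mathcal E^c\bigr).$$
Since $\beta$ is balanced, this is the same for $ij|k$, $ik|j$ and $jk|i$.

If the triple is unresolved on $\psi$, then $\mathcal E$ is impossible, and $\bar\delta$ is equal on its three pairs. If $\psi$ displays $ij|k$, then $T$ displays $ij|k$ whenever $\mathcal E$ occurs, and so
\begin{equation}\label{eq:three}
\bar\delta(i,k)=\bar\delta(j,k),\qquad\bar\delta(i,j)-\bar\delta(i,k)=\EE_\sigma\bigl(\rho_T(ij|k);\mathcal E\bigr).
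\end{equation}
Any two pairs with the same MRCA on $\psi$ are linked by changing one taxon at a time while keeping that MRCA. Thus $\bar\delta(i,j)$ depends only on the MRCA of $i$ and $j$ on $\psi$. By \eqref{eq:depth}, $\EE_\sigma(D_T)$ is then the matrix of path lengths for some real edge lengths on $\psi$. In the ultrametric case all leaves are equidistant from the root. It remains to prove positivity.

Consider an internal edge of $\psi$ from a node $v$ to its parent $w$. Its length is the difference in \eqref{eq:three}, for any $i,j$ with MRCA $v$ and any $k$ below $w$ but not $v$. On $\mathcal E$, let $AB$ be the subtree carried by the lineage of $i$ and $j$ on reaching $w$, and $C$ the subtree carried by that of $k$. The path from $\MRCA(i,j)$ to the root of $AB$ avoids the root of $T$, so it has non-negative length. The edge of $\psi$ therefore has length at least
\begin{equation}\label{eq:low}
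\EE_\sigma\bigl(2^{-|W|}\ell_\WG(A,B,C);\mathcal E\bigr).
\end{equation}

By Lemma~\ref{lem:four}(b), outcomes with $W$ or $\Gamma$ non-empty contribute non-negatively to \eqref{eq:low}. Their total contribution is positive. Indeed, take the lists given by Lemma~\ref{lem:pos}. With positive probability, the only coalescence below the root of $\psi$ is that of $i$ and $j$ in the edge above $v$, and the coalescences above the root then produce these lists.

Both lists are empty only if $w$ is the root, it has just two children $v$ and $v'$, and exactly two lineages reach it. Such an outcome contributes $\beta\tri{A,B,C}$. In the ultrametric case this is non-negative, so every internal edge of $\psi$ has positive length. In general we need only consider the internal edges of $\psi^-$, and so may assume $v'$ is not a leaf. Then $C=C_1C_2$, and the same outcome contributes $\beta\tri{AB,C_1,C_2}$ to the bound \eqref{eq:low} for $v'$. The two contributions add to the length of an internal edge of $T^-$, which is non-negative. Hence every internal edge of $\psi^-$ has positive length.

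Finally, the pendant edge of $\psi^-$ at a taxon $k$ has length
$$\tfrac12\EE_\sigma\bigl(D_T(i,k)+D_T(j,k)-D_T(i,j)\bigr)$$
for suitable $i,j$. This is the expected total length of the edges of $T^-$ separating $k$ from $i,j$. By Lemmas~\ref{lem:four}(b) and~\ref{lem:pos} that total is positive for some $T$, and every gene tree has positive probability. In the ultrametric case the pendant edge of $\psi$ at $k$ has length $\frac12\EE_\sigma(D_T(j,k))$ for a suitable $j$, which is positive for the same reason.
\end{proof}

\section{STAR and USTAR among admissible encodings}

The new encodings in Example~\ref{ex:eval} let the height of a node depend on the arrangement of the taxa below it. This cannot be avoided. If such dependence is ruled out, the conditions of \citet{ADR13} are necessary as well as sufficient.

\begin{prop}
Suppose an encoding is ultrametrically admissible, and the height of each internal node $v$ is unchanged when the subtree rooted at $v$ is replaced by another on the same taxa. Then it is a generalized STAR encoding.
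\end{prop}

\begin{proof}
The root has the same height on all gene trees. Let $\beta$ be the balanced weighting that gives the internal edge lengths. By Theorem~\ref{thm:main} it is non-negative and not zero, so it suffices to show that $\beta(\tri{A,B,C}\Gamma)$ depends only on the length of $\Gamma$.

Rearranging the subtree $AB$ of $((AB)C)\Gamma$ changes neither its height nor that of its parent. So $\beta(\tri{A,B,C}\Gamma)$ is unchanged when any two of $A,B,C$ are replaced by two other trees with the same union of leaf sets. Two such moves turn any triple into two prescribed leaves and a prescribed tree on the remaining taxa. The value therefore depends only on $\Gamma$, and we write it as $\beta(\Gamma)$.

We show by induction on $r$ that, for lists of any given length at least $r$, the value of $\beta$ does not depend on the first $r$ members. The case $r=0$ is trivial. Assume the claim up to $r$, and fix $\Gamma$. For $W$ of length $r$ we may write $\beta(W,E,\Gamma)=g(E)$. Then
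$$y_\WG(A,B,C;E)=g(E)+\sum_{I\ne\{1,\dots,r\}}\beta(W_I,\,EW_{I^c},\,\Gamma).$$
In each term of the sum at most $r$ trees precede $\Gamma$, so the term depends only on $|I|$ and $\Gamma$. Lemma~\ref{lem:four}(a) now gives $g(E)=g(C)$. Here $C$ can be any leaf outside $E$ and $\Gamma$. Thus $g$ is constant on single leaves, and hence constant, which completes the induction. Taking $r$ to be the length of the list finishes the proof.
\end{proof}

Since gene trees are often inferred without a root, it is natural to ask which encodings remain available in that case. The internode distance is admissible \citep{Kreidl,ADR18}, and it turns out to be essentially alone.

\begin{prop}\label{prop:ustar}
Suppose $D_T$ depends only on $T^-$. The encoding is admissible if and only if every $D_T$ weakly fits $T$, and all internal edges of all $T^-$ have the same positive length.
\end{prop}

\begin{proof}
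For sufficiency, apply Proposition~\ref{prop:suf} to a multiple of the weighting that is $1$ on deep trees and $1/2$ on the others. It is balanced, since its $\ell_\WG$ does not depend on $A,B,C$.

Conversely, let the encoding be admissible, with a balanced weighting $\beta$ as in Proposition~\ref{prop:nec}. An internal edge with subtrees $A,B$ at one end and $C,E$ at the other has length $\kappa_{\emp,\emp}(A,B;C,E)$, as we see by rooting on it. By Lemma~\ref{lem:four}(a) this is a symmetric function $\kappa(A,B,C,E)$. So a nearest neighbor interchange preserves the length of the edge on which it is performed.

For a forest $\{A,B,C,E,G\}$, the edge above $AB$ in $(((AB)C)E)G$ has length
$$y_{\emp,(G)}(A,B,C;E)=\kappa(A,B,C,EG).$$
The symmetry of $y$ gives $\kappa(A,B,C,EG)=\kappa(A,B,E,CG)$. Hence $\kappa$ has the same value whichever two of the five trees are joined. In particular $\kappa(A,B,C,EG)=\kappa(AB,C,E,G)$, which says that adjacent internal edges have equal lengths.

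Each unrooted tree thus has a single internal edge length, which it shares with its neighbors under nearest neighbor interchange. These moves connect all unrooted binary trees on $\X$ \citep{SempleSteel}, so the length is the same on all of them. It is positive by Theorem~\ref{thm:main}.
\end{proof}

\begin{rmk}
The quartet metrization of \citet{Rhodes} gives an internal edge the length $n_1n_2+n_3n_4$, where $n_1,n_2$ and $n_3,n_4$ are the sizes of the subtrees at its two ends. For $n\ge6$ this takes the distinct values $n-2$ and $2n-7$, so it is not an admissible encoding. This does not affect the method proposed in that work, which chooses dominant quartets before computing a distance.
\end{rmk}

\section{Discussion}

Theorem~\ref{thm:main} lists every way of encoding complete gene tree topologies by matrices so that the coalescent average always fits the species tree. For rooted gene trees the list is much longer than was known. For unrooted ones, Proposition~\ref{prop:ustar} shows that any reweighting of internal edges by topological features alone, such as clade sizes, destroys the exact fit for some species tree. Because non-binary species trees are covered, the sufficient conditions also apply when a fixed number of individuals is sampled from each taxon. As in \citet{ADR13}, one replaces each leaf of the species tree by a multifurcation.

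Two limits of the classification should be kept in mind. First, it concerns exact fit of the expected matrix. A particular distance method might still return the correct tree from a matrix that does not fit it, and we make no claim about this. Second, admissibility says nothing about the number of loci needed. The encodings of Example~\ref{ex:eval} take $O(n^2)$ arithmetic operations per gene tree, as STAR does, but their edge lengths can differ by many orders of magnitude, and we have no evidence that they perform better on data.

The classification does make that comparison a well-defined problem. For a given species tree, the mean of a three-point or four-point contrast is linear in the internal edge lengths, and its variance is quadratic in them. Finding the admissible encoding with the best ratio of signal to noise is therefore an optimization over the cones of Corollary~\ref{cor:dim}. It would be interesting to know how much can be gained by leaving the small subcone of generalized STAR methods.

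\end{document}
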